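# Sparse Submodular Function Minimization in Depth Sublinear in the Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptive rounds of evaluation queries are needed to minimize a submodular function $f:2^V\to\mathbb R$ that has a minimizer with at most $k$ elements. Graur, Jiang and Sidford (FOCS 2023) showed that $\widetilde O(k^7\log(|f|/\epsilon))$ rounds suffice for additive error $\epsilon$, where $|f|=\max_S|f(S)|$. For every constant $\gamma>0$, we give a randomized polynomial-time algorithm that uses $\widetilde O(k^{3/4+\gamma}\log(|f|/\epsilon))$ rounds. A sublinear power of $k$ is impossible without a dependence on the accuracy, and known hard instances rule out any exponent below $1/2$.

The algorithm runs accelerated gradient descent on a smoothing of the Lovász extension. The smoothing noise is learned from the function, together with a graph that serves as a preconditioner and in which the unknown minimizer has a small cut.

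## 1 Introduction

A function $f:2^V\to\mathbb R$ on an $n$-element set is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. In submodular function minimization (SFM) we have an evaluation oracle for $f$ and seek a set $S$ with $f(S)\le f^*+\epsilon$, where $f^*=\min_S f(S)$. We write $|f|=\max_S|f(S)|$ and assume $0<\epsilon\le|f|/2$. The *depth* of an algorithm is the number of rounds in which it queries the oracle. Each round may contain polynomially many queries. The notation $\widetilde O$ hides powers of $\log n$.

Graur, Jiang and Sidford [GJS23] studied *$k$-sparse SFM*, in which $f$ is promised to have a minimizer of size at most $k$. Their parallel algorithm has depth $\widetilde O(k^7\log(|f|/\epsilon))$, so the dimension enters only through logarithms. If we were handed $k$ elements that contain a minimizer, cutting plane methods would finish in depth $\widetilde O(k\log(|f|/\epsilon))$ [LSW15]. This paper asks whether even that benchmark can be beaten.

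> *Can $k$-sparse SFM be solved to high accuracy in depth sublinear in $k$?*

### 1.1 Challenges

There are two reasons to expect a barrier at $k$. First, exact minimization of real-valued functions needs depth $\Omega(k/\log k)$, already when $k=n$ [CGJS22]. A faster algorithm must therefore exploit the bounded precision.

Second, suppose that all marginals are at most $1$. To control the value of a $k$-element set up to a constant, the dual certificates of [GJS23] need accuracy about $1/k$ in each coordinate. In high dimension, approximate SFM to accuracy $\varepsilon$ needs depth $\widetilde\Omega(1/\varepsilon)$ [CCK21]. A faster generic first-order method is thus unlikely to be enough.

### 1.2 Our Results

**Theorem 1.1 (Sublinear depth for $k$-sparse SFM).** *For every constant $\gamma>0$ there is a randomized algorithm for $k$-sparse SFM with depth*
$$\widetilde O\big(k^{3/4+\gamma}\log(|f|/\epsilon)\big)$$
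*that uses $\mathrm{poly}(n,\log(|f|/\epsilon))$ queries and time. With high probability, its output $S$ satisfies $f(S)\le f^*+\epsilon$ and is contained in every minimizer of $f$.*

In particular, an integer-valued function with $|f|\le\mathrm{poly}(n)$ is minimized exactly in depth $\widetilde O(k^{3/4+\gamma})$.

The theorem lowers the exponent of $k$ in [GJS23, Theorem 1.1] from $7$ to $3/4+\gamma$. The improvement concerns depth only. Their algorithm is deterministic, whereas ours is randomized, and our query bound is a larger polynomial whose degree depends on $\gamma$.

### 1.3 Related Work

**Parallel SFM.** Table 1 lists the closest upper bounds that we know of.

| Paper | Depth | Remarks |
|---|---|---|
| [LSW15] | $\widetilde O(n\log(\lvert f\rvert/\epsilon))$ | no sparsity assumption |
| [CGJS23] | $\widetilde O(n^{1/3}(\lvert f\rvert/\epsilon)^{2/3})$ | no sparsity assumption |
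| [GJS23] | $\widetilde O(k^7\log(\lvert f\rvert/\epsilon))$ | deterministic |
| Theorem 1.1 | $\widetilde O(k^{3/4+\gamma}\log(\lvert f\rvert/\epsilon))$ | randomized |

*Table 1: Depth bounds for SFM.*

Chakrabarty, Chen and Khanna [CCK21] prove a depth lower bound of $\widetilde\Omega(n^{1/3})$ for integer functions with $|f|\le n$. Their instances are minimized either by the empty set or by one of $\widetilde\Theta(n^{1/3})$ equal parts of $V$ (see their Section 2.1). In terms of sparsity, their bound is therefore $\widetilde\Omega(\sqrt k)$. We do not close the gap between the exponents $1/2$ and $3/4$.

**Query complexity.** The paper [GJS23] also solves $k$-sparse SFM with $\widetilde O(n\,\mathrm{poly}(k))$ sequential queries. For general SFM, Ene and Nguyen [EN26] give a strongly polynomial algorithm with $O(n^2\log n)$ queries. We do not improve either bound.

**Techniques we build on.** Implications between elements of a minimizer go back to [IFF01]. Encoding them in an extension of $f$ follows [DVZ21, GJS23], and searching from all elements in parallel follows [GJS23]. Combining randomized smoothing with acceleration to save depth is due to [DBW12].

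Our construction of separating vectors is modelled on the cut-matching game [KRV09] and its entropy analysis [KKOV07]. Preconditioning by cut structure, and using a solver to build its own preconditioner, are ideas from approximate maximum flow [She13, Pen16]. We also use shifted grids [Cha98] and the hole-filling argument of elliptic regularity [Wid71].

### 1.4 Paper Organization

Section 2 gives an overview and Section 3 fixes notation. Section 4 reduces Theorem 1.1 to a base problem. Section 5 solves smoothed problems given an object that we call a smoother. Section 6 builds smoothers and completes the proof. Appendix A implements the first-order method.

## 2 Our Approach

**Framework.** We reduce $k$-sparse SFM to a low-accuracy *base problem*. There, $f$ is nonnegative, its marginals are at most $1$, and an unknown nonempty set $B$ of size at most $k$ has $f(B)\le\delta$. We must find a nonempty set of value $O(\delta)$. The reduction removes the wrong elements from an approximate solution by solving a sparser instance recursively. It needs only $\delta\approx k^{-\gamma}$.

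**Smoothers.** Add a penalty $\lambda|S|$ to $f$ and smooth its Lovász extension with independent noise of unit size. The smoothed minimizer then has coordinates of size $\widetilde O(1/\lambda)$, and acceleration finds it in depth $\widetilde O(1/\lambda)$. The penalty costs $\lambda k$ on $B$, so this gives depth about $k$.

To do better, we use noise that moves whole clusters of elements by a large amount $R$. It must satisfy a local condition, called *tameness*, which keeps the smoothed minimizer bounded. The smoothed function is then $R$ times smoother, except in directions that break clusters. We penalize those directions with a graph in which $B$ has a cut of weight $\widetilde O(k)$. The noise and the graph together form a *smoother* of strength $R$, and they reduce the depth to $\widetilde O(1/(\lambda\sqrt R))$.

**Building smoothers.** We pull the coordinates towards Gaussian targets and observe the response of the minimizer. The expected Jacobian of this response is the transition matrix of a random walk. Shifting the targets along $\mathbf 1_B$ by a $1/\sqrt k$ fraction of their standard deviation hardly changes their distribution. We deduce that the walk rarely leaves $B$, and use the walk to find the clusters.

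This upgrades strength $R$ to strength $R'$ in depth $\widetilde O(\sqrt k\,R'/\sqrt R)$. With a budget of $\widetilde O(k^{3/4})$ per upgrade, the strength approaches $\sqrt k$. At that strength the final solve also has depth about $k^{3/4}$.

## 3 Preliminaries

### 3.1 Notation and Conventions

We fix $\gamma\in(0,1)$. The symbol $n\ge2$ always denotes the size of the original ground set, and sparsity parameters are real numbers at most $n$. We write $a\lesssim b$ for $a=\widetilde O(b)$. The hidden factors depend only on $n$ and $\gamma$ and are known to the algorithm.

Let $L=\lceil C_0\log n\rceil$ for a large constant $C_0$. The magnitudes denoted $\mathrm{poly}(n)$ in our estimates are at most $(nL)^C$ with $C$ independent of $C_0$. Thus $2^{-L}\mathrm{poly}(n)$ is below any inverse polynomial we need, and we call such a term *negligible*.

To *compute* a real vector means to approximate it, with high probability, to any prescribed inverse-polynomial accuracy. Expectations are computed by averaging polynomially many samples in parallel. A subroutine called on an input that violates its hypotheses is stopped at its depth and time budget and may return anything.

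Products, maxima ($\vee$) and minima ($\wedge$) of vectors are entrywise. A *Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and zero row sums, which we identify with a weighted graph. A Laplacian $H$ with degrees at most $\Delta$ satisfies $H\preceq2\Delta I$. If its edges also lie inside the cells of a partition, and $\Pi$ is the projection that averages over each cell, then $H\Pi=0$ and so
$$H\preceq 2\Delta(I-\Pi).\tag{1}$$

Let $\pi$ be the density on $[0,1]$ proportional to $e^{2L\min(t,1-t)}-1$. It has mean $1/2$, vanishes at both endpoints, and satisfies
$$|\pi'|\le 2L\pi+2^{-L}.\tag{2}$$

### 3.2 Submodular Functions and the Lovász Extension

The *marginals* of $f$ are the numbers $f(S\cup\{p\})-f(S)$. The minimizers of $f$ are closed under intersection, and $S^*$ denotes the smallest one. Since $f(S\cup S^*)\ge f(S^*)$, submodularity gives
$$f(S\cap S^*)\le f(S)\quad\text{for all }S.\tag{3}$$

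Let $g$ be submodular with $g(\emptyset)=0$. Its Lovász extension $\hat g:\mathbb R^V\to\mathbb R$ has the following standard properties [Lov83, Fuj05].

- It is convex and positively homogeneous, hence subadditive.
- For $x\ge0$, $\hat g(x)=\int_0^\infty g(\{p:x_p>s\})\,ds$.
- It satisfies $\hat g(x\vee y)+\hat g(x\wedge y)\le\hat g(x)+\hat g(y)$ and $\hat g(x+t\mathbf 1)=\hat g(x)+tg(V)$.
- The *greedy vector* at $x$ is a subgradient and takes one round to evaluate. Its entries are marginals of $g$, and its sum over any set $S$ is at most $g(S)$.

Suppose $\xi$ is the sum of a vector with independent $\pi$-distributed coordinates and an independent bounded vector. Then $F(x)=\mathbb E\,\hat g(x+\xi)$ is convex and twice continuously differentiable, and $\nabla F(x)$ is the expected greedy vector at $x+\xi$. By the third property, $\nabla^2F(x)$ is a Laplacian.

## 4 Our Framework

This section reduces $k$-sparse SFM to the following statement, which is proved in Section 6.3.

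**Theorem 4.1 (Base problem).** *Let $f\ge0$ be submodular, with $f(\emptyset)=0$ and $f(\{p\})\le1$ for all $p$. Let $k\ge 1$ and $1/\mathrm{poly}(n)\le\delta\le1$. Suppose that some nonempty $B$ has $|B|\le k$ and $f(B)\le\delta$. Then, with high probability, a nonempty $S$ with $f(S)\le96\delta$ can be found in polynomial time and depth $\widetilde O(k^{3/4+\gamma}/\delta)$.*

### 4.1 Finding a Good Subset of the Minimizer

Call a submodular function $f$ *$U$-bounded* if its marginals are at most $U$ and $f(\emptyset)\le f^*+U$.

**Corollary 4.2.** *If $f$ is $U$-bounded and $|S^*|\le k$, then a set of value at most $f^*+\delta U$ can be found in depth $\widetilde O(k^{3/4+\gamma}/\delta)$.*

*Proof.* We keep $\emptyset$ as a candidate, so assume $S^*\neq\emptyset$. Let $\eta=\delta U/100$. In parallel, try every $v$ in a grid of spacing $\eta$ on $[f(\emptyset)-2U,f(\emptyset)]$. Define $f_v(\emptyset)=0$ and $f_v(S)=(f(S)-v)/(3U)$ for $S\ne\emptyset$. This function is submodular, because lowering the value of the empty set preserves submodularity.

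Some grid point lies in $[f^*-\eta,f^*]$. For it, $f_v\ge0$, singletons have value at most $1$, and $f_v(S^*)\le\eta/(3U)$. Theorem 4.1 gives a set with $f(S)\le v+96\eta$. Return the best candidate. ∎

**Lemma 4.3.** *Let $f$ be $U$-bounded with $|S^*|\le k$, and put $k'=k/\kappa$, where $1\le\kappa\le n$. We can find $Y\subseteq S^*$ with $f(Y)\le f^*+U/8$ using depth $\widetilde O(k^{3/4+\gamma}\kappa)$ and one call to $k'$-sparse SFM. In that call, the range of the function is $O(n^2)$ times the required accuracy.*

*Proof.* Let $\nu=U/(32k)$ and $f_j(S)=f(S)+j\nu|S|$ for $j=1,2$. The function $f_2$ is $2U$-bounded, and by (3) it has a minimizer inside $S^*$. Corollary 4.2 gives a set $Z$ with $f_2(Z)\le\min f_2+\nu k'$.

For every $T\subseteq Z$,
$$f_1(Z\setminus T)-f_1(Z)=f_2(Z\setminus T)-f_2(Z)+\nu|T|\ge\nu(|T|-k').$$
Hence every minimizer of the submodular function $T\mapsto f_1(Z\setminus T)$ has size at most $k'$. The range of this function is $O(nU)$. Minimize it to accuracy $\nu/2$, and let $Y$ be the complement in $Z$ of the result.

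By (3), $f_1(Y\cap S^*)\le f_1(Y)-\nu|Y\setminus S^*|$. The accuracy $\nu/2$ therefore forces $Y\subseteq S^*$. Finally,
$$f(Y)\le f_1(Z)+\nu/2\le f_2(S^*)+\nu k'+\nu/2\le f^*+4\nu k=f^*+U/8.\qquad∎$$

### 4.2 Halving the Scale

A *state at scale $U$* consists of a set $W$, a set of *live* elements, and a set $P_p\ni p$ for each live $p$, such that:

1. $W\subseteq S^*$ and $f(W)\le f^*+U$;
2. $f(P_p)\le f^*+U$ for every live $p$;
3. every $p\in S^*\setminus W$ is live and has $P_p\subseteq S^*$.

**Lemma 4.4.** *A state at scale $U$ can be turned into a state at scale $U/2$ by at most $n+1$ parallel applications of Lemma 4.3 and one further round.*

*Proof.* Call $T$ *closed* if $W\subseteq T$ and every $p\in T\setminus W$ is live with $P_p\subseteq T$. Unions and intersections of closed sets are closed, and so are $W$ and $S^*$.

For any set $X$ and live $p$,
$$f(X\cup P_p)\le f(X)+f(P_p)-f(X\cap P_p)\le f(X)+U.$$
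If $T\subseteq T'$ are closed, then $T'$ arises from $T$ by adding the sets $P_p$ with $p\in T'\setminus T$. Therefore
$$f(T')\le f(T)+U|T'\setminus T|.\tag{4}$$

For $S\subseteq V\setminus W$ define
$$f^\sharp(S)=\min\{f(T)+U(|W\cup S|-|T|):\ T\subseteq W\cup S\text{ closed}\}.$$
By (4), the largest closed subset of $W\cup S$ attains the minimum, so one query evaluates $f^\sharp$. Taking the union and the intersection of the optimal sets for two arguments shows that $f^\sharp$ is submodular. Its marginals are at most $U$.

We have $f^\sharp\ge f^*$. If $f^\sharp(S)<f^*+U$, then $W\cup S$ is closed and $f^\sharp(S)=f(W\cup S)$. Hence the smallest minimizer of $f^\sharp$ is $S^*\setminus W$, with value $f^*$.

Apply Lemma 4.3 with bound $2U$ to $f^\sharp$, obtaining $Y$. For each $p\notin W$, also apply it to $S\mapsto f^\sharp(S\cup\{p\})$ on $V\setminus(W\cup\{p\})$, obtaining $Y_p$. The hypotheses hold for $f^\sharp$ and for every $p\in S^*\setminus W$.

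Put $W'=W\cup Y$ and $P'_p=W\cup Y_p\cup\{p\}$. Then $W'$, and each $P'_p$ with $p\in S^*\setminus W$, is a subset of $S^*$ of value at most $f^*+U/4$. Declare $p\notin W$ live exactly when $f(P'_p)\le f(W')+U/4$. All three conditions now hold at scale $U/2$. ∎

## 5 Minimization with a Smoother

From here until the proof of Theorem 4.1 is complete, $f$, $k$, $\delta$ and $B$ are as in that theorem. The set $B$ is fixed and is used only in the analysis.

### 5.1 Smoothers

A *penalty* is a function $c(S)=\mathbf 1_S^\top Q\mathbf 1_S$, where $Q$ is the identity plus a Laplacian. Thus $c(S)$ is $|S|$ plus the weight of a cut. We write $f_\lambda=f+\lambda c$, so that
$$f_\lambda(S)\ge\lambda c(S)\ge\lambda|S|.$$

**Definition 5.1 (Tame vector).** Let $g\ge0$ be submodular with $g(\emptyset)=0$. A vector $Y\in[0,D]^V$ is *$D$-tame for $g$* if $\hat g(Y\mathbf 1_Z)\le D\,g(Z)$ for all $Z\subseteq V$.

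By subadditivity, the sum of a $D$-tame vector and a $D'$-tame vector is $(D+D')$-tame. For $g=f_\lambda$, a sufficiently accurate nonnegative approximation of a $D$-tame vector is $(D+1)$-tame, since $g(Z)\ge\lambda$ for nonempty $Z$.

**Definition 5.2 (Smoother).** Let $1\le R\le1/\lambda\le\mathrm{poly}(n)$. An *$(R,\lambda)$-smoother* is a penalty $c$ together with polynomially many vectors $v_j\ge0$, including all unit vectors. Its *noise* is $\xi=\sum_j\sigma_jv_j$, where the $\sigma_j$ are independent with density $\pi$. We require:

- **(S1)** $c(B)\lesssim k$, and $c(\{p\})\lesssim R$ for every $p$.
- **(S2)** Every realization of $\xi$ is $\widetilde O(1/\lambda)$-tame for $f_\lambda$.
- **(S3)** Every Laplacian $H$ with $\|Hv_j\|_\infty\le1$ for all $j$ satisfies $H\preceq\widetilde O(1/R)\,Q$.

The penalty $c(S)=|S|$ with the unit vectors is a $(1,1)$-smoother. Indeed, $\hat f_1(\xi\mathbf 1_Z)\le\sum_{p\in Z}f_1(\{p\})\le2f_1(Z)$, and the hypothesis of (S3) gives $H\preceq2I$.

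An $(R,\lambda)$-smoother is also an $(R,\lambda')$-smoother for $\lambda'\le\lambda$, because $f_{\lambda'}\le f_\lambda\le(\lambda/\lambda')f_{\lambda'}$.

### 5.2 The Smoothed Problems

Fix an $(R,\lambda)$-smoother and a number $r\ge1$ with $rR\lambda\le1$. Put $g=f_\lambda$ and $\rho=rL$. Choose $D$ with $L^2/\lambda\le D\lesssim1/\lambda$ such that $\xi$ is always $D$-tame. Then $D\ge2\rho$. Define
$$h=200DL,\qquad F(x)=\mathbb E\,\hat g(x+\xi),\qquad G(x)=F(x)+\frac{x^\top Qx}{2h^2}.$$
For $A\subseteq V$ and a target $u\in\mathbb R^A$, let
$$x(u)=\operatorname*{argmin}_{x\in[0,h]^V}\ G(x)+\frac{\|x_A-u\|_2^2}{2r^2},\qquad T(u)=x(u)_A.$$

**Lemma 5.3.** *If $u'\le u+t\mathbf 1$ with $t\ge0$, then $x(u')\le x(u)+t\mathbf 1$. In particular, $x(\cdot)$ is $1$-Lipschitz in $\ell_\infty$. Almost everywhere, the Jacobian $\nabla T$ is symmetric and entrywise nonnegative, with row sums at most $1$.*

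*Proof.* Write $x=x(u)$ and $x'=x(u')$. Let $p$ maximize $x'_p-x_p$, and suppose this maximum exceeds $t$. Then $x'_p>0$ and $x_p<h$. By optimality, the $p$-th partial derivative of the respective objective is at most $0$ at $x'$ and at least $0$ at $x$.

Since $\nabla^2F$ is a Laplacian, the choice of $p$ gives $\partial_pF(x')\ge\partial_pF(x)$. It also gives $(Qx')_p>(Qx)_p$. If $p\in A$, then $x'_p-u'_p>x_p-u_p$. So the derivative is strictly larger at $x'$, a contradiction.

The signs and row sums of $\nabla T$ follow. It is symmetric because $T$ is the gradient of the convex function $u\mapsto\max_x\{\langle u,x_A\rangle-\|x_A\|_2^2/2-r^2G(x)\}$, with $x$ ranging over $[0,h]^V$. ∎

We use two optimization problems. Given $\zeta^1,\dots,\zeta^K\in[-\rho,\rho]^A$, the *coupled problem* is
$$\min_{\theta\in\mathbb R^A,\ x^1,\dots,x^K\in[0,h]^V}\ \frac1K\sum_{i=1}^K\Big(G(x^i)+\frac{\|x^i_A-\theta-\zeta^i\|_2^2}{2r^2}\Big).$$
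Its unique solution satisfies
$$x^i=x(\theta+\zeta^i),\qquad\theta=\frac1K\sum_i(x^i_A-\zeta^i).\tag{5}$$

The *problem anchored at $b$* is to minimize $G$ over $[0,h]^V$ subject to $x_b\ge h/4$. We treat it as the case $A=\emptyset$, $K=1$, $r=1$ with one extra constraint. We analyze it only for $b\in B$.

### 5.3 Level Sets and Tameness

For the solution of either problem, let $X=x^i+\xi$ with $i$ uniform and independent of $\xi$. Write $X_s=\{p:X_p>s\}$.

**Lemma 5.4.**

1. *In both problems, $\|x^i\|_\infty\le h/2$ for all $i$.*
2. *In the coupled problem, $\mathbb E\,\hat g(X\mathbf 1_Z)\le2h\,g(Z)$ for all $Z$.*
3. *In the anchored problem, $\mathbb E\,g(X_s)\le24\,g(B)$ for $s$ uniform in $[h/8,h/4)$.*

*Proof.* **A comparison inequality.** Let $Z\subseteq V$ and $t\in[0,h]$ be such that every realization of $X$ is at most $t$ outside $Z$. Form a competing solution by setting all coordinates in $Z$, of $\theta$ and of every $x^i$, equal to $t$.

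For $s<t$, the competitor's level set is $X_s\cup Z$. Its levels above $t$ contribute $\hat g(\xi\mathbf 1_Z)\le Dg(Z)$ to the Lovász extension.

The term $x^\top Qx/(2h^2)$ grows by at most $c(Z)/2$, since only the identity terms in $Z$ and the edges leaving $Z$ can grow. The coupling term grows by at most $L^2|Z|/2$. These two increases total at most $L^2c(Z)\le Dg(Z)$.

The competitor is feasible, except in the anchored problem with $t<h/4$. In that case all its coordinates are below $h/4$, and adding $\frac h4\mathbf 1_B$ makes it feasible. This costs at most $\frac h4g(B)+c(B)/2\le hg(B)$. Put $\Delta_t=hg(B)$ in that case and $\Delta_t=0$ otherwise. Optimality gives
$$\mathbb E\int_0^\infty g(X_s)\,ds\le\mathbb E\int_0^tg(X_s\cup Z)\,ds+2Dg(Z)+\Delta_t.$$
Now use $g(X_s\cup Z)\le g(X_s)+g(Z)-g(X_s\cap Z)$, and note that $X_s\subseteq Z$ for $s\ge t$. We obtain
$$\mathbb E\int_0^\infty g(X_s\cap Z)\,ds\le(t+2D)\,g(Z)+\Delta_t.\tag{6}$$

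**Decay of the level sets.** Let $\mathcal T(a)=\int_a^\infty\mathbb E\,g(X_s)\,ds$. This function is nonincreasing, and $\mathcal T(0)\le\mathrm{poly}(n)$. By Lemma 5.3, any two realizations of $X$ differ by at most $2\rho+D\le2D$ in each coordinate.

Let $2D\le\tau\le h-2D$, and let $Z$ be any realization of $X_\tau$. Then (6) applies with $t=\tau+2D$. Moreover, $X_s\cap Z=Z$ for $s\le\tau-2D$. Hence $\mathcal T(\tau+2D)\le6Dg(Z)+\Delta_\tau$. Averaging over $Z$ and over $\tau\in[a,a+12D]$ gives
$$\mathcal T(a+14D)\le\tfrac12\mathcal T(a)+\Delta_a\qquad(2D\le a\le h-14D).\tag{7}$$

**Conclusions.** Apply (7) $L$ times starting from $a=h/4$, where $\Delta_a=0$. This shows that $\mathcal T(h/3)$ is negligible. If some $x^i_p$ exceeded $h/2$, then $X_p>h/3+1$ would always hold, and so $\mathcal T(h/3)\ge\lambda$. This proves part 1.

By part 1, $X\le h$ always. So (6) applies to every $Z$ with $t=h$, which proves part 2.

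For part 3, apply (7) $L$ times starting from $a=2D$. Since $g(B)\ge\lambda$,
$$\mathcal T(h/8)\le2^{-L}\mathcal T(0)+2hg(B)\le3hg(B).$$
Divide by the length $h/8$ of the interval. ∎

Part 2 gives tameness on average over the copies. The next lemma gives it for individual targets.

**Lemma 5.5.** *Let $\theta$ solve a coupled problem, let $\|u-\theta\|_\infty\le2\rho$, and put $x=x(u)$. Then $\|x\|_\infty<h$, every entry of $\nabla F(x)$ is at least $-\widetilde O(1/r)$, and $x+\mathbb E\xi$ is $\widetilde O(1/\lambda)$-tame for $g$.*

*Proof.* Lemma 5.3 gives $\|x-x^i\|_\infty\le3\rho$ for all $i$. Hence $\|x\|_\infty<h$, and (5) gives $\|x_A-u\|_\infty\le6\rho$. Since every coordinate of $x$ can be increased, optimality implies
$$-\partial_pF(x)\le\frac{c(\{p\})}h+\frac{6\rho}{r^2}\lesssim R\lambda+\frac1r\le\frac2r.$$

Fix $Z$. Put $Y=(x^i+\xi+3\rho\mathbf 1)\mathbf 1_Z$ and $z=(x^i-x+3\rho\mathbf 1)\mathbf 1_Z$, so that $0\le z\le6\rho\mathbf 1_Z$. Then
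$$(x+\xi)\wedge Y=(x+\xi)\mathbf 1_Z,\qquad(x+\xi)\vee Y=x+z+\xi.$$
By submodularity of $\hat g$, Lemma 5.4(2), and convexity of $F$,
$$\mathbb E\,\hat g((x+\xi)\mathbf 1_Z)\le\mathbb E\,\hat g(Y)+F(x)-\mathbb E\,F(x+z)\le3hg(Z)-\mathbb E\langle\nabla F(x),z\rangle.$$
The last term contributes at most $\widetilde O(|Z|)\lesssim g(Z)/\lambda$. Jensen's inequality lets us replace $\xi$ by $\mathbb E\xi$ on the left. ∎

### 5.4 Solving the Smoothed Problems

**Lemma 5.6.** *The following can be computed in polynomial time and depth $\widetilde O(1/(\lambda\sqrt R))$: the solution of a coupled problem with $K\le\mathrm{poly}(n)$, the solution of an anchored problem, and any point $x(u)$ as in Lemma 5.5.*

The proof is in Appendix A. In the norm given by $Q$, the objectives are $h^{-2}$-strongly convex, and (S3) supplies smoothness $\widetilde O(1/R)$. Extra work is needed because the marginals are bounded by $\widetilde O(1)$ only from above.

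## 6 Building Smoothers

### 6.1 Separating Vectors

We keep the setting of Section 5.2 and also assume $\lambda k\ge1$. Then $g(B)\le1+\lambda c(B)\lesssim\lambda k$.

Algorithm 1 maintains a set $A$ of active elements. Each active $p$ has a distribution $\mu_p$ on $V\cup\{o\}$, where $o$ is an extra state. Let $\mu_o$ be the point mass at $o$. Square roots of distributions are taken entrywise.

> **Algorithm 1: Separating vectors at scale $r$**
>
> Start with $A=V$ and with $\mu_p$ the point mass at $p$. Repeat the following $N=\lceil2\ln(n+1)\rceil$ times, stopping early if $A$ is empty.
>
> 1. For independent standard Gaussian vectors $\omega\in\mathbb R^{V\cup\{o\}}$ and $\omega'\in\mathbb R^A$, define the random vector
> $$\zeta_p=r\big(\langle\sqrt{\mu_p}-\sqrt{\mu_o},\omega\rangle+\omega'_p\big),\qquad p\in A.$$
> 2. Solve the coupled problem for $K=\mathrm{poly}(n)$ independent samples of $\zeta$, obtaining $\theta$.
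> 3. Output $x(\theta+\zeta)+\mathbb E\xi$ for $\widetilde O(1)$ fresh samples of $\zeta$.
> 4. Compute $J=\mathbb E_\zeta\nabla T(\theta+\zeta)$, and put $J_{po}=1-\sum_{q\in A}J_{pq}$.
> 5. For all $p\in A$ put
> $$a_p=\sum_{q\in A\cup\{o\}}J_{pq}\sqrt{\mu_q},\qquad\mu_p^+=\sum_{q\in A\cup\{o\}}J_{pq}\,\mu_q.$$
> 6. Replace each $\mu_p$ by $\mu_p^+$. Remove from $A$ every $p$ with $\|a_p\|_2\ge1/2$.

**Lemma 6.1 (Separating vectors).** *Algorithm 1 runs in polynomial time and depth $\widetilde O(1/(\lambda\sqrt R))$, and outputs $\widetilde O(1)$ vectors. With high probability:*

1. *every output is $\widetilde O(1/\lambda)$-tame for $g$;*
2. *there is a set $E$ with $|E|\lesssim r\lambda k^{3/2}$ such that, for all $p\in B\setminus E$ and $q\notin B\cup E$, some output $Y$ has $|Y_p-Y_q|\ge r/20$.*

We begin with the implementation. Each $\zeta_p$ has variance at most $3r^2$, so with high probability all samples lie in $[-\rho,\rho]^A$. Gaussian integration by parts gives
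$$\mathbb E[T(\theta+\zeta)\,\omega'^\top]=rJ,\qquad\mathbb E[T_p(\theta+\zeta)\,\omega]=r(a_p-\sqrt{\mu_o}).\tag{8}$$
Thus $J$ can be computed from parallel evaluations of $T$. The depth bound and part 1 follow from Lemmas 5.5 and 5.6.

In the analysis, $\theta$ is the exact solution in step 2. By Lemma 5.3, an accurate approximation suffices to compute the points $x(\theta+\zeta)$. In place of $J$, the algorithm uses a symmetric nonnegative matrix with row sums at most $1$ that is within $1/(100n^2)$ of $J$ in each entry. This changes each $a_p$ by at most $0.01$, and changes the left side of the next claim by at most $1$.

**Claim 6.2.** *With high probability, in every iteration the set $B'=B\cap A$ satisfies*
$$\mathbf 1_{B'}^\top(I-J)\mathbf 1_{B'}\lesssim r\lambda k^{3/2}.$$

*Proof.* Let $w(u)=u-T(u)$. By (5), the empirical mean of $w(\theta+\zeta^i)$ is zero, and $\theta\in[-2h,2h]^A$. The map $w$ is $2$-Lipschitz in $\ell_\infty$. Gaussian concentration and a union bound over a $1/(10n)$-net of this box show that $K=\mathrm{poly}(n)$ samples ensure $\|\mathbb E_\zeta w(\theta+\zeta)\|_\infty\le1/n$. Therefore the function
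$$\varphi(t)=\mathbb E_\zeta\langle w(\theta+\zeta+t\mathbf 1_{B'}),\mathbf 1_{B'}\rangle$$
satisfies $\varphi(0)\ge-1$.

Suppose $\|u-\theta\|_\infty\le2\rho$. By Lemma 5.5, $\mathbf 1_B$ is a feasible direction at $x(u)$. Optimality gives
$$\frac{\langle w(u),\mathbf 1_{B'}\rangle}{r^2}\le\langle\nabla G(x(u)),\mathbf 1_B\rangle\le g(B)+\frac{c(B)}h\le2g(B).$$
The event $\|\zeta\|_\infty>\rho$ contributes negligibly to $\varphi$. Hence $\varphi(t)\le\widetilde O(r^2\lambda k)$ for $0\le t\le r$.

Let $\chi(u)=\mathbf 1_{B'}^\top(I-\nabla T(u))\mathbf 1_{B'}$. By Lemma 5.3, $0\le\chi\le k$ almost everywhere. Shifting $\zeta$ by $t\mathbf 1_{B'}$ amounts to shifting $\omega'$ by $s=(t/r)\mathbf 1_{B'}$, so
$$\varphi'(t)=\mathbb E\big[\chi(\theta+\zeta)\,e^{\langle s,\omega'\rangle-\|s\|_2^2/2}\big].$$
For $t\le t_0=r/(L\sqrt k)$ we have $\|s\|_2\le1/L$. The exponential is then at least $e^{-2}$, except with probability $e^{-L^2/2}$. Thus $\varphi'(t)\ge e^{-2}(\varphi'(0)-1)$ on $[0,t_0]$. Integrating gives
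$$\varphi'(0)\lesssim1+\frac{r^2\lambda k}{t_0}\lesssim r\lambda k^{3/2}.$$
The left side is the quantity in the claim. ∎

**Claim 6.3.** *An element $p$ that is still active after $N$ iterations has $\mu_p(o)\ge1/2$.*

*Proof.* Let $\Phi(\mu)=\mathrm{Ent}(\mu)+N\mu(o)$, where $\mathrm{Ent}$ is entropy with natural logarithms. We use the standard inequality $\mathrm{KL}(\mu\|\mu')\ge\|\sqrt\mu-\sqrt{\mu'}\|_2^2$. If $p$ stays active in an iteration, then, summing over $q\in A\cup\{o\}$,
$$\Phi(\mu_p^+)-\sum_qJ_{pq}\Phi(\mu_q)=\sum_qJ_{pq}\,\mathrm{KL}(\mu_q\|\mu_p^+)\ge2-2\big\langle a_p,\sqrt{\mu_p^+}\big\rangle\ge1.$$
Since $\Phi(\mu_o)=N$, induction shows that every element active after $t\le N$ iterations has $\Phi(\mu_p)\ge t$. The claim follows from $\mathrm{Ent}\le\ln(n+1)\le N/2$. ∎

*Proof of Lemma 6.1, part 2.* For active $p$ define $\ell_p=|\mu_p(B)-\mathbf 1_B(p)|$, and define $\ell_p^+$ from $\mu_p^+$ in the same way. Initially $\ell=0$. The matrix $J$ on $A$ is symmetric with row sums at most $1$, so
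$$\sum_{p\in A}\ell_p^+\le\sum_{p\in A}\ell_p+\|J\mathbf 1_{B'}-\mathbf 1_{B'}\|_1\le\sum_{p\in A}\ell_p+2\,\mathbf 1_{B'}^\top(I-J)\mathbf 1_{B'}.$$
Let $E$ consist of the elements that have $\ell_p^+\ge1/100$ in some iteration in which they are active. Claim 6.2 gives $|E|\lesssim r\lambda k^{3/2}$.

Take $p\in B\setminus E$ and $q\notin B\cup E$. By Claim 6.3, $p$ is eventually removed. Consider the first iteration that removes $p$ or $q$. Jensen's inequality gives $a_p\le\sqrt{\mu_p^+}$ entrywise, and likewise for $q$. So $a_p$ has norm at most $0.1$ outside $B$, and $a_q$ has norm at most $0.1$ on $B$. One of the two has norm at least $1/2$, and therefore $\|a_p-a_q\|_2\ge0.3$.

Let $y=Y_p-Y_q$ for a random output $Y$ of this iteration, and let $y'$ be an independent copy, generated by $\zeta'$. By (8), allowing for the error in $J$,
$$\|\mathbb E[(y-y')\omega]\|_2=\|\mathbb E[y\,\omega]\|_2\ge r/4.$$
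Cauchy–Schwarz gives $\mathbb E(y-y')^2\ge r^2/16$. Lemma 5.3 gives $|y-y'|\le2\|\zeta-\zeta'\|_\infty$, so $\mathbb E(y-y')^4\lesssim r^4$.

By the Paley–Zygmund inequality, $|y-y'|\ge r/8$ with probability at least $1/\widetilde O(1)$. Hence $|y|\ge r/16$ with probability at least $1/\widetilde O(1)$. The samples of step 3 are independent of the rest of the algorithm, so $\widetilde O(1)$ of them separate all such pairs with high probability. The slack between $r/16$ and $r/20$ absorbs the numerical error. ∎

### 6.2 Upgrading a Smoother

**Lemma 6.4 (Upgrade).** *Let $1\le R\le R'\le\sqrt k$ and $\lambda=1/(\sqrt k\,R')$. From an $(R,\lambda)$-smoother we can construct, with high probability, an $(R',\lambda)$-smoother in polynomial time and depth $\widetilde O(\sqrt k\,R'/\sqrt R)$.*

*Proof.* Let $r$ range over the powers of two in $[1,R']$. We have $\lambda k\ge1$ and $rR\lambda\le1$, so we may run Algorithm 1 for all these $r$ in parallel. No further queries are needed.

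Let $Y^1,\dots,Y^m$ be all the outputs, so $m\lesssim1$. The exceptional set at scale $r$ satisfies $|E_r|\lesssim rk/R'$. Define
$$d(p,q)=\max_j|Y^j_p-Y^j_q|,\qquad s_r=\frac r{20(m+1)}.$$

**Construction.** Place each $p$ at the point $(Y^1_p,\dots,Y^m_p)$. For each $r$ and each $i\in\{0,\dots,m\}$, partition $V$ by the grid of half-open cubes of side $r/20$, shifted by $is_r$ in every coordinate.

Elements of the same cell have $d(p,q)<r/20$. If $d(p,q)\le s_r$, then each coordinate separates $p$ from $q$ for at most one shift, so they share a cell for some $i$.

Let $\Pi_{r,i}$ average over the cells of this partition, and put
$$Q'=Q+\sum_{r,i}\frac{R'}r(I-\Pi_{r,i}).$$
This adds a clique with edge weights $R'/(r|C|)$ on each cell $C$. Let $c'$ be the resulting penalty, and let $g'=f+\lambda c'\ge g$.

The new list of vectors consists of the unit vectors and all nonzero *slabs*
$$v_{j,r,t}=\min\big\{\max\{Y^j-ts_r/2,\,0\},\ s_r/2\big\},\qquad t=0,1,2,\dots,$$
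where the operations are entrywise.

**Property (S1).** Clearly $c'(\{p\})\lesssim R'$. By Lemma 6.1, each cell $C$ at scale $r$ has $C\cap B\subseteq E_r$ or $C\setminus B\subseteq E_r$. Its contribution to $c'(B)$ is therefore
$$\frac{R'}r\cdot\frac{|C\cap B|\,|C\setminus B|}{|C|}\le\frac{R'}r|C\cap E_r|.$$
Summing over the cells and the $\widetilde O(1)$ partitions gives $c'(B)\lesssim k$.

**Property (S2).** We first check that each $Y=Y^j$ remains tame for $g'$. Fix $Z$. The new edges leaving $Z$ contribute at most $\|Y\|_\infty g'(Z)$ to $\hat g'(Y\mathbf 1_Z)$. Across a new edge at scale $r$, the vector $Y$ changes by less than $r$. So the new edges inside $Z$ contribute $\widetilde O(\lambda R'|Z|)\lesssim|Z|\le g'(Z)/\lambda$. Hence $Y$ is $\widetilde O(1/\lambda)$-tame for $g'$.

For fixed $j$ and $r$, any combination of slabs with coefficients in $[0,1]$ equals $\phi(Y^j)$, where $\phi(0)=0$ and $0\le\phi'\le1$. Since $g'\ge0$,
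$$\hat g'(\phi(Y^j)\mathbf 1_Z)=\int_0^\infty\phi'(s)\,g'(Z\cap\{p:Y^j_p>s\})\,ds\le\hat g'(Y^j\mathbf 1_Z).$$
The unit vectors contribute a vector $z\in[0,1]^V$, for which
$$\hat g'(z\mathbf 1_Z)\le\sum_{p\in Z}g'(\{p\})\lesssim|Z|\le g'(Z)/\lambda.$$
Thus the new noise is a sum of $\widetilde O(1)$ vectors, each $\widetilde O(1/\lambda)$-tame for $g'$.

**Property (S3).** Let $H$ be a Laplacian with edge weights $w_{pq}$, and suppose $\|Hv\|_\infty\le1$ for every listed vector $v$. The unit vectors show that all degrees are at most $1$.

Fix $p$, $j$ and $r$. The slab with $t=\lceil2Y^j_p/s_r\rceil$ vanishes at $p$ and equals $s_r/2$ at every $q$ with $Y^j_q>Y^j_p+s_r$. Since $(Hv)_p=\sum_qw_{pq}(v_p-v_q)$, these $q$ have total weight at most $2/s_r$. The slab with $t=\lfloor2Y^j_p/s_r\rfloor-1$ gives the same bound for the $q$ with $Y^j_q<Y^j_p-s_r$; if this $t$ is negative, there are no such $q$. Summing over $j$,
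$$\sum_{q:\,d(p,q)>s_r}w_{pq}\lesssim1/r.\tag{9}$$

Assign each edge to the smallest scale $r$ with $d(p,q)\le s_r$. The edges assigned to $r$ have degrees $\widetilde O(1/r)$. This follows from (9) at scale $r/2$, or from the degree bound when $r=1$. Each of these edges lies in a cell at scale $r$. By (1), their Laplacian is at most $\widetilde O(1/r)\sum_i(I-\Pi_{r,i})$.

By (9) at the largest scale, the Laplacian of the unassigned edges is at most $\widetilde O(1/R')I$. Adding these bounds gives $H\preceq\widetilde O(1/R')Q'$. ∎

### 6.3 Putting It All Together

*Proof of Theorem 4.1.* Put $R_s=k^{(1-2^{-s})/2}$, so that $R_0=1$ and $R_{s+1}/\sqrt{R_s}=k^{1/4}$. Start from the $(1,1)$-smoother. For $s=0,1,\dots$, lower $\lambda$ to $1/(\sqrt k\,R_{s+1})$ and apply Lemma 6.4. Each upgrade has depth $\widetilde O(k^{3/4})$. After a constant number of upgrades, the strength is $R\ge k^{1/2-2\gamma}$. Because this number is constant, all hidden factors remain polylogarithmic.

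Let $\bar c$ be the known bound on $c(B)$, with $k\le\bar c\lesssim k$. Lower $\lambda$ to $\delta/\bar c$, so that $g(B)\le2\delta$. In parallel for all $b\in V$, solve the problem anchored at $b$. By Lemma 5.6, this has depth
$$\widetilde O\big(k/(\delta\sqrt R)\big)=\widetilde O(k^{3/4+\gamma}/\delta).$$

For each $b$, draw $O(\log n)$ level sets $X_s$ as in Lemma 5.4(3), and return the best nonempty set drawn. For $b\in B$, each of these sets contains $b$. By Markov's inequality, it satisfies $f(X_s)\le g(X_s)\le96\delta$ with probability at least $1/2$. Since $s$ is uniform, numerical error changes the set only with inverse-polynomial probability. ∎

*Proof of Theorem 1.1.* We may assume $2\le k\le n$. Fix $\kappa=k^\gamma$ for all levels of the following recursion. An instance whose sparsity parameter is below $1$ is solved by the empty set. For any other instance, use one round to compute
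$$U_0=\sum_{p\in V}\max\big\{|f(\{p\})-f(\emptyset)|,\ |f(V)-f(V\setminus\{p\})|\big\}.$$
By submodularity, $\max f-\min f\le U_0\le n(\max f-\min f)$. So $W=\emptyset$ and $P_p=\{p\}$, with all elements live, form a state at scale $U_0$. Apply Lemma 4.4 until the scale is at most the required accuracy, and return $W$. This set lies in $S^*$ and has the required value.

The top level performs $O(\log(n|f|/\epsilon))$ halvings. By Lemma 4.3, every recursive instance performs $O(\log n)$ halvings. Each halving costs depth $\widetilde O(k^{3/4+2\gamma})$, plus one batch of at most $n+1$ parallel recursive calls. The sparsity drops by the factor $\kappa$ at each level, so at most $1/\gamma+1$ levels make queries.

The total depth is therefore $\widetilde O(k^{3/4+2\gamma}\log(|f|/\epsilon))$, and the number of calls is $n^{O(1/\gamma)}\log(|f|/\epsilon)$.

Randomness is used only in Theorem 4.1. Repeating each such call in parallel and keeping the best answer reduces its failure probability at no cost in depth. With high probability, then, all calls whose hypotheses hold succeed. Replacing $\gamma$ by $\gamma/2$ finishes the proof. ∎

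## Appendix A: Optimization Methods

This appendix proves Lemma 5.6, in the notation of Section 5.2.

### A.1 Accelerated Gradient Descent

We use accelerated composite minimization with inexact gradients [Nes13, DGN14, DG16].

**Fact A.1.** *Fix a box $\Omega$ and a Euclidean norm. Let $\phi$ be convex with $\beta$-Lipschitz gradient on $\Omega$, let $q$ be a convex quadratic, and let $x^*$ minimize $\phi+q$ over $\Omega$. From any $x_0\in\Omega$, a point with objective gap*
$$O\big(\beta\|x_0-x^*\|^2/t^2+t\varepsilon\operatorname{diam}\Omega\big)$$
*can be found in $t$ steps. Each step evaluates $\nabla\phi$ at one point of $\Omega$, with dual-norm error at most $\varepsilon$, and minimizes $O(1)$ explicit convex quadratics over $\Omega$.*

If $q$ is $\alpha$-strongly convex, then $O(1+\sqrt{\beta/\alpha})$ steps halve the distance to $x^*$, up to the error term. When all parameters are polynomially bounded, $O(\log n)$ restarts therefore compute $x^*$.

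### A.2 Handling Very Negative Marginals

Let $M\lesssim1$ be an upper bound on the values $g(\{p\})$, which exists by (S1). All marginals of $g$ lie in $[-nM,M]$.

Let $y$ be the greedy vector at $x+\xi$. Moving $x$ along $v_j$ amounts to shifting the density of $\sigma_j$. Since $\int\pi'=0$,
$$(\nabla^2F(x)v_j)_p=\int_0^1\pi'(t)\,\mathbb E[M-y_p\mid\sigma_j=t]\,dt.$$
As $M-y_p\ge0$, inequality (2) gives
$$|(\nabla^2F(x)v_j)_p|\le2L\,(M-\partial_pF(x))+1.\tag{10}$$

So $F$ is smooth wherever its gradient is not very negative. We now define a function that is smooth everywhere on the box.

At each solution sought in Lemma 5.6, the upper bounds $x_p\le h$ are inactive. As in Lemma 5.5, the gradient of $F$ there is at least $-\Lambda/2$ in every coordinate, for a known $\Lambda$ with $1\le\Lambda\lesssim1$.

Let $\psi(0)=0$ and $\psi'(t)=\Lambda+\ln(1+t)$. Let $\eta\in[1,2]^V$ have independent coordinates, with $\eta_p-1$ of density $\pi$. Define
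$$\Gamma_x(d)=\mathbb E_\eta F(x+\eta d)+\sum_p\psi(d_p),\qquad\Psi(x)=\min_{d\ge0}\Gamma_x(d).$$
The function $\Psi$ is convex. Fix $x\in[0,h]^V$. Since $F\ge0$ on the nonnegative orthant, the unique minimizer $d^*$ satisfies $\|d^*\|_1\le F(x)\le\bar d$ for a known $\bar d=\mathrm{poly}(n)$.

Suppose that $d\in[0,\bar d]^V$ and $\partial_p\Gamma_x(d)\ge0$. With derivatives of $F$ evaluated at $x+\eta d$,
$$\mathbb E[M-\partial_pF]\le\mathbb E[\eta_p(M-\partial_pF)]\le2M+\psi'(d_p)\lesssim1.\tag{11}$$

**Lemma A.2.** *On $[0,h]^V$ we have $\nabla\Psi(x)=\mathbb E\nabla F(x+\eta d^*)$, and $\Psi$ is $\widetilde O(1/R)$-smooth in the norm $\|z\|_Q=\sqrt{z^\top Qz}$. If $\nabla F(x)\ge-\Lambda/2$ entrywise, then $\nabla\Psi(x)=\nabla F(x)$.*

*Proof.* The twice differentiable function $z\mapsto\Gamma_z(d^*)$ lies above the convex function $\Psi$ and touches it at $x$. This gives the formula for the gradient.

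At $d^*$, inequality (11) holds for every $p$. By (10) and (S3), the Hessian $\mathbb E\nabla^2F(x+\eta d^*)$ of the touching function is at most $\beta Q$, where $\beta\lesssim1/R$ does not depend on $x$. Hence $\Psi-\frac\beta2\|\cdot\|_Q^2$ has nonpositive upper symmetric second derivative along every segment in the box. It is therefore concave, which is the claimed smoothness.

If $\nabla F(x)\ge-\Lambda/2$, then $\nabla\Gamma_x(0)=\frac32\nabla F(x)+\Lambda\mathbf 1\ge0$. So $d^*=0$. ∎

**Lemma A.3.** *For $x\in[0,h]^V$, the gradient $\nabla\Psi(x)$ can be computed in polynomial time and depth $\widetilde O(1)$.*

*Proof.* Write $\Gamma=\Gamma_x$. Its mixed second derivatives are nonpositive. Start at $d=\bar d\mathbf 1$. In each step, simultaneously replace every $d_p$ by the minimizer over $[0,d_p]$ of $\Gamma$ with the other coordinates fixed.

The invariant $d\ge d^*$ is preserved. Indeed, for $t<d_p^*$ we have $\partial_p\Gamma(t,d_{-p})\le\partial_p\Gamma(t,d^*_{-p})<0$.

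Next we bound the curvature at points where $\partial_p\Gamma\ge0$. Applying (10) to a unit vector and using (11) gives $\mathbb E\,\partial_{pp}F\lesssim1$. Integration by parts in $\eta_p$, with (2) and (11), gives $d_p\,\mathbb E\,\partial_{pp}F\lesssim1$. Thus, for some $C$ with $1\le C\lesssim1$,
$$\partial_{pp}\Gamma(d)\le\frac C{1+d_p}\quad\text{whenever }\partial_p\Gamma(d)\ge0.\tag{12}$$

Let $e_p=d_p-d_p^*\ge0$ and
$$b_p=e_p\Big(\partial_p\Gamma(d)-\frac{e_p}{2(1+d_p)}\Big).$$
Since $\psi''\ge1/(1+d_p)$ on $[0,d_p]$, we have $\Gamma(d)-\Gamma(d^*)\le\sum_pb_p$.

Suppose $b_p>0$, and lower coordinate $p$ alone by $e_p/(4C)$. By (12), the partial derivative drops by at most $e_p/(2(1+d_p))$ along the way, so it stays positive. This move decreases $\Gamma$ by at least $b_p/(4C)$. The exact coordinate step does at least as well.

Lowering other coordinates can only increase $\partial_p\Gamma$. So the simultaneous step gains at least the sum of the individual gains. Each step therefore reduces $\Gamma(d)-\Gamma(d^*)$ by a factor $1-1/(4C)$.

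The function $\Gamma$ is $1/(1+\bar d)$-strongly convex on $[0,\bar d]^V$. One round of sampling on a polynomially fine grid thus computes all the coordinate minimizers. We round them upwards to preserve the invariant, at an arbitrarily small inverse-polynomial loss. After $\widetilde O(1)$ steps we have computed $d^*$. By (10), $\nabla F$ is $\mathrm{poly}(n)$-Lipschitz, so one more round computes $\nabla\Psi(x)$. ∎

*Proof of Lemma 5.6.* In the coupled problem, eliminate $\theta$ using (5). Each objective is now $\frac1K\sum_iF(x^i)$ plus an explicit quadratic, over a box. The quadratic is $h^{-2}$-strongly convex in the norm $(\frac1K\sum_i\|x^i\|_Q^2)^{1/2}$.

Replace $F$ by $\Psi$. By Lemma A.2, the gradient at the original solution is unchanged, so the unique solution is unchanged. Apply Fact A.1 with $\beta\lesssim1/R$ and $\alpha=h^{-2}$. It takes $\widetilde O(h/\sqrt R)=\widetilde O(1/(\lambda\sqrt R))$ steps. By Lemma A.3, applied to all copies in parallel, each step has depth $\widetilde O(1)$. ∎
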